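# Simulating the product test with single-copy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product test acts on two copies of an $n$-qudit state and accepts with probability equal to the average purity of a random subsystem. We ask how many copies are needed to estimate this probability when they must be measured one at a time. Known estimators need exponentially many in $n$. We show that $b$ bits of precision cost $(nd/b)^{\Theta(b)}$ copies, where $d$ is the local dimension. The task is therefore polynomial at every fixed precision and superpolynomial at inverse-polynomial precision. The algorithm does more: for an arbitrary state, it learns a matrix product operator that reproduces most half-system marginals in Hilbert–Schmidt norm. Its analysis rests on a new approximation theorem, which turns low Schmidt rank across a random cut into a matrix product approximation at the cost of a constant factor in the error. Finally, we show that non-adaptive local measurements on qubits have sample complexity $\exp(\widetilde\Theta(n^{1/3}))$ at small fixed precision.

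## 1 Introduction

Many simple two-copy experiments are expensive to imitate with one copy at a time. The SWAP test is the standard example. It estimates the purity of an $n$-qudit state to constant precision from $O(1)$ copies, whereas single-copy measurements need $\Omega(d^{n/2})$ [CCHL21].

The *product test* [MKB05, HM13] runs a SWAP test at each of the $n$ sites and accepts if all of them accept. Its acceptance probability is

$$P(\rho)=\frac1{2^n}\sum_{S\subseteq[n]}\operatorname{tr}[\rho_S^2].$$

For pure states, $1-P$ is an entanglement monotone called the *concentratable entanglement* [BGCC21], which is a reparametrization of the multipartite concurrence. Applying $1-P$ to a marginal gives the concentratable entanglement of a subset of the qudits. The soundness of the test in terms of product fidelity is now known exactly [BJW26].

Beckey, Coffman, Shlosberg, Schatzki and Leditzky [BCS+25] studied product testing with single-copy measurements. They showed that productness across a balanced cut takes $\Omega(d^{n/4})$ copies to detect, while full productness can be tested with $\operatorname{poly}(n,d)$ copies. They also observed that their tester is exponentially cheaper than the best known local estimator of $P$. Such estimators were developed in Refs. [LZZG21, OBK22, CSSB24]. The best guarantee we know of, for $n$ qubits and error $\varepsilon$, is $O((3/2)^n\varepsilon^{-2})$ copies [CSSB24].

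Almost every term of $P$ is the purity of about $n/2$ qudits, and each such term is exponentially hard to estimate. This suggests a question that, to our knowledge, has not been considered for general single-copy measurements:

> Is the product test itself exponentially hard to simulate, as the SWAP test is?

**Definition 1 ($\varepsilon$-estimator).** An $\varepsilon$-estimator receives copies of an arbitrary state $\rho$ on $(\mathbb C^d)^{\otimes n}$. With probability at least $2/3$, it outputs a number within $\varepsilon$ of $P(\rho)$. Throughout, $d\ge2$ and $\varepsilon=2^{-b}$.

### 1.1 Results

The answer is no, and we determine the logarithm of the sample complexity up to a constant factor.

**Theorem 1.1 (Single-copy Complexity, Thm. 3.1 and Cor. 5.2 Restated).** There is an absolute constant $b_0$ such that, for $b_0\le b\le n$, the optimal single-copy $\varepsilon$-estimator uses

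$$(nd/b)^{\Theta(b)}$$

copies. The upper bound holds for all $1\le b\le n$ and uses non-adaptive measurements. The lower bound allows adaptive measurements and holds even for pure states.

For qubits at constant precision, this replaces $(3/2)^n$ by a polynomial. At precision $1/n$, the complexity is $n^{\Theta(\log n)}$, while two-copy measurements need only $O(n^2)$ copies. The lower bound inherited from two-party product testing is $\Omega(\sqrt d)$ [LW25, BCS+25, AB26].

The upper bound comes from a learning theorem that makes no assumption on the state. Write $S\sim q$ when $S$ contains each site independently with probability $q$.

**Theorem 1.2 (Learning Random Marginals, Informal Version of Thm. 5.1).** Fix $q\in(0,1)$. From $(nd)^{O(\log(1/\varepsilon))}$ single-copy measurements of any state $\rho$, one can construct a matrix product operator $\hat\rho$ with

$$\mathbb E_{S\sim q}\|\rho_S-\hat\rho_S\|_2^2\le\varepsilon^2.$$

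With adaptive measurements, the running time obeys a bound of the same form.

Thus polynomially many copies give the purity to within $0.01$ across $99\%$ of all cuts, although the purity across one prescribed cut is exponentially hard.

The algorithm is the sweep used in matrix product state (MPS) tomography [CPF+10], in essentially the agnostic form of Ref. [BBK+24, App. B]; see also Ref. [CMS26]. Those works compare the output with the best MPS approximation of the input. Our contribution is to show that the part discarded by the sweep has negligible purity on a random subsystem, even when that part is almost the whole state. The key step is the following theorem.

**Theorem 1.3 (Random Cuts Suffice, Informal Version of Thm. 4.3).** Suppose that, on average over a uniformly random cut, a pure state is within squared distance $\eta$ of Schmidt rank $M$. Then it is within squared distance $10\eta$ of an MPS of bond dimension $\operatorname{poly}(n,M,1/\eta)$.

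The usual truncation bound [VC06] adds the errors of $n$ consecutive cuts. Using it would give $(nd)^{O(\log(n/\varepsilon))}$ in Theorem 1.2, which is not polynomial at any precision. Random partitions and spectral truncation also appear in Ref. [BHN26], where they are used to test and learn product fidelity with multi-copy measurements.

Finally, Ref. [CSSB24] asks for the best *local* protocol, and Ref. [BCS+25] calls for separations between local and global single-copy measurements. We address both in the non-adaptive setting.

**Theorem 1.4 (Local Measurements, Thms. 3.3 and 6.1 Restated).** There is an absolute constant $c>0$ such that, for qubits and $8\le b\le cn$, the sample complexity $T$ of estimation with non-adaptive, local measurements satisfies

$$\Omega\Big(b^{2/3}\big(n/\log(n/b)\big)^{1/3}\Big)\le\log T\le O\big(b^{2/3}n^{1/3}\big).$$

The upper bound uses the same experiment as Ref. [CSSB24] and changes only the post-processing. The lower bound uses mixed states. Both proofs adapt complex-analytic methods from population recovery [DOS17, PSW17], a problem previously applied to Pauli channel estimation [FO21].

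## 2 Preliminaries

### 2.1 States and Measurements

Vectors belong to $(\mathbb C^d)^{\otimes n}\otimes\mathcal E$, where $\mathcal E$ is a finite-dimensional purifying system. They need not be normalized. For $S\subseteq[n]$, let $v_S$ be the reduced operator of $|v\rangle\langle v|$ on $S$, and let $S^c=[n]\setminus S$. The rank of a projector *on $S$* is counted in $(\mathbb C^d)^{\otimes S}$, and we suppress identity factors. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Schatten norms.

**Definition 2 (Schmidt Tail).** For an integer $M\ge1$, set

$$t_M(v,S)=\min_{\operatorname{rank}w_S\le M}\|v-w\|^2=\min_\Lambda\|(I-\Lambda)v\|^2,$$

where $\Lambda$ ranges over projectors on $S$ of rank at most $M$.

We use the measurement classes of Ref. [BCS+25]. A single-copy measurement is *global* if it is an arbitrary POVM on one copy, and *local* if it is a tensor product over the sites. An algorithm is *non-adaptive* if it chooses all its measurements, possibly at random, before seeing any outcome.

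### 2.2 The Product Test as an Inner Product

Let $\mathbb F_i$ swap site $i$ between two copies. Put $\Pi_i=(I+\mathbb F_i)/2$ and $\Pi=\bigotimes_i\Pi_i$. The swap trick gives

$$\mathbb E_{S\sim q}\operatorname{tr}[X_SY_S]=\operatorname{tr}\big[G_q^{\otimes n}(X\otimes Y)\big],\qquad G_q=(1-q)I+q\mathbb F. \tag{2.1}$$

The eigenvalues of $G_q$ are $1$ and $1-2q$. For $q=1/2$, we denote the left side by $\langle X,Y\rangle_P$. This is an inner product on Hermitian operators, and we write $P(X)=\langle X,X\rangle_P=\|X\|_P^2$. The functional $P$ is multiplicative over tensor products and invariant under local unitaries.

### 2.3 Tools from Quantum Learning Theory

**Lemma 2.1 (Ref. [BCS+25], proofs of Props. 3.2 and 3.4).** Consider any algorithm making $T$ adaptive single-copy measurements on $\mathbb C^m\otimes\mathbb C^m$. Its transcript distributions on a Haar random state and on a product of two independent Haar random states have total variation distance at most $2T^2/m$.

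We also need a standard variance bound for classical shadows [HKP20].

**Lemma 2.2 (Tomography on a Subspace).** Measure a state $\omega$ on $\mathbb C^N$ in a Haar random basis, obtaining the vector $v$. For a projector $W$ of rank $w$, let $Y=W\big((N+1)|v\rangle\langle v|-I\big)W$. Then $\mathbb EY=W\omega W$ and $\mathbb E\|Y\|_2^2\le7w^2$.

*Proof.* The outcome has density $N\langle v|\omega|v\rangle$ with respect to the Haar measure. The second Haar moment gives the mean. The third gives

$$\mathbb E\|Wv\|^4=\frac{\sum_{\pi\in\mathcal S_3}\operatorname{tr}[\pi(\omega\otimes W\otimes W)]}{(N+1)(N+2)}\le\frac{6w^2}{(N+1)^2}.$$

Now use $\|Y\|_2^2\le(N+1)^2\|Wv\|^4+w$. ∎

## 3 Hardness of Simulating the Product Test

### 3.1 Sample Lower Bound for Global Measurements

On the full Hilbert space, both ensembles of Lemma 2.1 have exponentially small $P$. We therefore place them in the span of strings of low Hamming weight. This space is large, yet its strings are close enough together to keep $P$ visible.

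**Theorem 3.1 (Single-copy Lower Bound).** There is an absolute constant $b_0$ such that, for $b_0\le b\le n$, every adaptive single-copy $\varepsilon$-estimator needs $(nd/b)^{\Omega(b)}$ copies, even if the input is promised to be pure.

*Proof.* Let $k=\lfloor b/200\rfloor\ge1$. Let $\mathcal C$ be the set of strings in $\{0,\dots,d-1\}^{\lfloor n/2\rfloor}$ with exactly $k$ nonzero entries. Its size satisfies

$$m=\binom{\lfloor n/2\rfloor}{k}(d-1)^k\ge\Big(\frac{nd}{6k}\Big)^k\ge7.$$

Identify $\mathbb C^m$ with the span of $\mathcal C$, and place the two tensor factors of Lemma 2.1 on disjoint sets of sites. If $n$ is odd, put the last site in the state $|0\rangle$.

For strings $x,y$ at Hamming distance $h(x,y)$, we have $\langle x,y|\Pi|x,y\rangle=2^{-h(x,y)}$. Also, $\Pi$ absorbs the swap of the two copies. The second Haar moment therefore shows that a Haar random state in the span of $\mathcal C$ has

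$$\mathbb EP=\frac{2m}{m+1}\,a,\qquad a=\mathbb E_{x,y\in\mathcal C}\,2^{-h(x,y)}\ge4^{-k}.$$

The same formula holds for $\mathcal C\times\mathcal C$, with $m^2$ and $a^2$ in place of $m$ and $a$. Hence the mean values of $P$ in the two ensembles differ by

$$a^2\left(\frac{4m^2}{(m+1)^2}-\frac{2m^2}{m^2+1}\right)\ge16^{-k}.$$

Suppose an $\varepsilon$-estimator uses $T$ copies. Take the median of $O(b)$ runs and clip it to $[0,1]$. This uses $T'=O(bT)$ copies and fails with probability at most $\varepsilon$. Its expected output is thus within $2\varepsilon$ of $P$ on every pure state. Lemma 2.1 gives

$$16^{-k}-4\varepsilon\le2T'^2/m.$$

Since $b\ge4k+3$, the left side is at least $16^{-k}/2$. Therefore

$$T'\ge\tfrac12\big(nd/(96k)\big)^{k/2}\ge\tfrac12(nd/b)^{k/2}.$$

Because $nd/b\ge2$, dividing by $O(b)$ leaves $T\ge(nd/b)^{k/4}$ once $b_0$ is large enough. ∎

### 3.2 Sample Lower Bound for Non-adaptive, Local Measurements

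The hard states here are mixtures of independent bit flips, with a random flip rate. We first construct two distributions of rates that have many moments in common.

**Lemma 3.2 (Moment Matching).** Let $\kappa\ge2$, $4\kappa/n\le r\le1$ and $L=\lfloor\sqrt{\kappa nr}/8\rfloor$. There are probability measures $\nu_+,\nu_-$ on $[0,r]$ whose first $L$ moments agree and which satisfy

$$\int(1-x/2)^n\,d(\nu_+-\nu_-)\ge2e^{-\kappa}.$$

*Proof.* Suppose a polynomial $f$ of degree at most $L$ is within $e^{-\kappa}$ of $(1-x/2)^n$ on $[0,r]$. Then $f(0)\ge1-e^{-2}$, while $|f|\le2e^{-\kappa}$ on $[x_0,r]$, where $x_0=2\kappa/n$.

Put $y=x_0/(r-x_0)\le4\kappa/(nr)$. The extremal growth property of the Chebyshev polynomial $\mathsf T_L$ gives

$$|f(0)|\le2e^{-\kappa}\,\mathsf T_L(1+2y)\le2e^{-\kappa+2L\sqrt y}\le2e^{-\kappa/2}<1-e^{-2},$$

a contradiction.

By the Hahn–Banach theorem, there is a signed measure of total variation norm $2$ that annihilates all polynomials of degree at most $L$ and integrates $(1-x/2)^n$ to at least $2e^{-\kappa}$. It annihilates constants, so its positive and negative parts are probability measures. ∎

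**Theorem 3.3 (Local Lower Bound).** There is an absolute constant $c>0$ such that, for $8\le b\le cn$, every non-adaptive, local $\varepsilon$-estimator needs

$$\exp\Big(\Omega\big(b^{2/3}(n/\log(n/b))^{1/3}\big)\Big)$$

copies. This remains true if each copy may be measured with any POVM whose elements are fully separable.

*Proof.* By restricting each site to two levels, we may assume $d=2$. Define $\kappa\ge2$ by $e^{-\kappa}=2\sqrt\varepsilon$, so that $\kappa=\Theta(b)$. Set

$$\lambda=\ln(n/\kappa),\qquad r=\frac1{100}\Big(\frac{\kappa}{n\lambda^2}\Big)^{1/3},\qquad R=3r,\qquad\Gamma=\kappa^{2/3}(n/\lambda)^{1/3}.$$

If $c$ is small enough, then $r\ge4\kappa/n$, $R\le1$ and $4+\ln(1/R)\le\lambda$. Take $\nu_\pm$ from Lemma 3.2, for which $L=\lfloor\Gamma/80\rfloor$. Let

$$\omega_x=\operatorname{diag}(1-x,x),\qquad\rho_\pm=\int\omega_x^{\otimes n}\,d\nu_\pm(x),\qquad\bar\rho=\tfrac12(\rho_++\rho_-).$$

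**The values of $P$ differ.** We have $\langle\omega_x^{\otimes n},\omega_0^{\otimes n}\rangle_P=(1-x/2)^n$. Cauchy–Schwarz then gives $\|\rho_+-\rho_-\|_P\ge4\sqrt\varepsilon$. By the parallelogram law,

$$\tfrac12\big(P(\rho_+)+P(\rho_-)\big)-P(\bar\rho)=\tfrac14\|\rho_+-\rho_-\|_P^2\ge4\varepsilon.$$

Choose $\rho_*\in\{\rho_+,\rho_-\}$ with $P(\rho_*)\ge P(\bar\rho)+4\varepsilon$. For every product unitary $U$, the estimator's transcripts on $U\rho_*U^\dagger$ and $U\bar\rho U^\dagger$ must have total variation distance at least $1/3$.

**Reduction to one integral.** Refine a separable POVM into elements $w_y|v_y\rangle\langle v_y|$, where each $v_y$ is a unit product vector and $\sum_yw_y=2^n$. Draw the factors of $U$ independently from the Haar measure. For each $y$, the squared overlaps $u_i$ of the factors of $U^\dagger v_y$ with $|0\rangle$ are then independent and uniform on $[0,1]$.

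The expected total variation distance between the two outcome distributions is therefore $\beta/4$, where

$$\beta=\int_{[0,1]^n}\left|\int\prod_{i=1}^nf_x(u_i)\,d(\nu_+-\nu_-)(x)\right|du,\qquad f_x(u)=2u+2x(1-2u).$$

Given $U$ and the algorithm's randomness, the $T$ outcomes are independent. Subadditivity of total variation, followed by averaging, yields $1/3\le T\beta/4$.

**Bounding the integral.** Let $s(u)$ be the sign of the inner integral, and define the polynomial

$$F(x)=\int s(u)\prod_if_x(u_i)\,du.$$

Then $\beta=\int F\,d(\nu_+-\nu_-)$. For $a>0$ and complex $z$,

$$|a+z|\le a+\operatorname{Re}z+\min\{|z|^2/(2a),\,2|z|\}.$$

Apply this with $a=2u$ and $z=2x(1-2u)$, where $x$ is complex with $|x|=R$. We obtain

$$\int_0^1|f_x(u)|\,du\le1+\int_0^1\min\{R^2/u,\,4R\}\,du\le1+R^2\big(4+\ln(1/R)\big).$$

Thus $|F|\le H:=e^{nR^2\lambda}=e^{9\Gamma/10^4}$ on that circle. By Cauchy's estimates, $F$ is within $H3^{-L}/2$ of its degree-$L$ Taylor polynomial on $[0,r]$. The measure $\nu_+-\nu_-$ annihilates that polynomial, so

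$$\beta\le H3^{-L}\le3e^{-\Gamma/100}.$$

Hence $T\ge\frac49e^{\Gamma/100}$. For small $c$, the quantity $\Gamma$ is large enough to absorb the prefactor. ∎

## 4 Matrix Product Approximations from Random Cuts

### 4.1 Two Inequalities for Schmidt Tails

The first inequality is a case of Vidal's entanglement monotones [Vid99].

**Lemma 4.1 (Tails under Measurement).** Let $R_1,\dots,R_m$ be mutually orthogonal projectors on $S$. For $Z=S$ and for $Z=S^c$,

$$\sum_lt_M(R_lv,Z)\le t_M(v,Z).$$

*Proof.* Let $w$ attain $t_M(v,Z)$. Each $R_l$ acts on one side of the cut between $Z$ and the rest, so $(R_lw)_Z$ has rank at most $M$. The sum is therefore at most $\sum_l\|R_l(v-w)\|^2\le\|v-w\|^2$. ∎

The second is a one-shot analogue of weak monotonicity of entropy. See Ref. [CHLW14] for related inequalities on exact ranks.

**Lemma 4.2 (Two Cuts Control a Third).** For disjoint sets $A,B,U\subseteq[n]$,

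$$\|v\|^2\le2t_M(v,A\cup U)+2t_M(v,B\cup U)+2M^2\|v_A\|_\infty.$$

*Proof.* Let $\Lambda_1$ and $\Lambda_2$ be optimal projectors on $A\cup U$ and $B\cup U$. Choose an orthonormal basis $\{e_l\}$ of the range of $\Lambda_2$, and write

$$w=\Lambda_2v=\sum_le_l\otimes v^{(l)}.$$

There are at most $M$ terms, so Cauchy–Schwarz gives

$$|w\rangle\langle w|\le M\sum_l|e_l\rangle\langle e_l|\otimes|v^{(l)}\rangle\langle v^{(l)}|.$$

We have $(e_l)_U\le I_U$. Completing $\{e_l\}$ to a basis shows that $\sum_lv_A^{(l)}\le v_A$. Taking a partial trace therefore gives $w_{A\cup U}\le M\,v_A\otimes I_U$, and so $\|\Lambda_1w\|^2\le M^2\|v_A\|_\infty$. Finally,

$$\|v\|^2=\|(I-\Lambda_1)v\|^2+\|\Lambda_1v\|^2\le\|(I-\Lambda_1)v\|^2+2\|(I-\Lambda_2)v\|^2+2\|\Lambda_1w\|^2.\qquad∎$$

### 4.2 Truncation without Accumulation of Error

We split the sites into two random sets and truncate along each set separately. No truncation crosses the cut between the sets, so all the losses can be charged to that one cut.

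**Theorem 4.3 (Random Cuts Suffice).** Let $\|\chi\|\le1$ and $0<\eta\le1$, and suppose that $\mathbb E_{S\sim1/2}\,t_M(\chi,S)\le\eta$. Then there is a vector $\chi'$ with $\|\chi'\|\le1$ such that

$$\|\chi-\chi'\|^2\le10\eta\qquad\text{and}\qquad\operatorname{rank}\chi'_{[j]}\le(2nM^2/\eta)^2\quad\text{for all }j\le n.$$

*Proof.* Put $\tau=\eta/(2nM^2)$. We define a projector $Q_A$ on each $A\subseteq[n]$ recursively, starting with $Q_\varnothing=1$. If $A$ has largest element $j$, let $Q_A^-=Q_{A\setminus\{j\}}\otimes I_j$. Let $Q_A$ be the spectral projector of $Q_A^-\chi_AQ_A^-$ for eigenvalues at least $\tau$, and put $R_A=Q_A^--Q_A$. Then

$$\operatorname{rank}Q_A\le1/\tau,\qquad\|(R_A\chi)_A\|_\infty\le\tau.$$

For $S\subseteq[n]$, write $S_j=S\cap[j]$. The projectors $Q_{S_j}$ decrease with $j$. Hence

$$I-Q_S=\sum_{j\in S}R_{S_j} \tag{4.1}$$

is a sum of mutually orthogonal projectors on $S$.

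Let $S^{(j)}$ be obtained from $S$ by reversing the membership of every site after $j$. For $j\in S$, apply Lemma 4.2 to $R_{S_j}\chi$ with

$$A=S_j,\qquad B=[j]\setminus S,\qquad U=S\setminus[j].$$

Here $A\cup U=S$ and $B\cup U=(S^{(j)})^c$, so

$$\|R_{S_j}\chi\|^2\le2t_M(R_{S_j}\chi,S)+2t_M\big(R_{S_j}\chi,(S^{(j)})^c\big)+2M^2\tau.$$

Multiply by the indicator of $j\in S$ and average over uniform $S$. The map $S\mapsto S^{(j)}$ preserves the uniform distribution and fixes $S_j$. Inside the expectation, we may therefore replace $(S^{(j)})^c$ by $S^c$. Summing over $j$, and using Eq. (4.1) and Lemma 4.1, gives

$$\begin{aligned}
\mathbb E\|(I-Q_S)\chi\|^2
&\le2\,\mathbb E\sum_{j\in S}\big[t_M(R_{S_j}\chi,S)+t_M(R_{S_j}\chi,S^c)\big]+2nM^2\tau\\
&\le2\,\mathbb E\big[t_M(\chi,S)+t_M(\chi,S^c)\big]+\eta\\
&\le5\eta.
\end{aligned}$$

The same bound holds with $Q_{S^c}$ in place of $Q_S$. Fix an $S$ for which the two losses sum to at most $10\eta$, and set $\chi'=Q_SQ_{S^c}\chi$. The two projectors commute, so $\|\chi-\chi'\|^2\le10\eta$.

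For every $j$, the vector $\chi'$ is fixed by $Q_{S\cap[j]}\otimes Q_{S^c\cap[j]}$. This is a projector on $[j]$ of rank at most $\tau^{-2}$. ∎

The hypothesis cannot be replaced by small tails across the consecutive cuts alone. Take even $n$ and superpose $n/2$ branches with equal weights. In branch $l$, sites $2l-1$ and $2l$ are maximally entangled on their nonzero levels, and all other sites are $|0\rangle$. Then $t_2(\chi,[j])\le2/n$ for every $j$. Yet the overlap of $\chi$ with a unit MPS of bond dimension $D$ is at most $\sqrt{nD/(d-1)}$, which vanishes as $d\to\infty$.

### 4.3 Discarded Components Have Small Average Purity

Theorem 4.3 does not apply to an arbitrary input state. We apply it instead to a vector that witnesses large average purity.

Fix $q\in(0,1)$ and let $\gamma=\min\{q,1-q\}$. For a positive operator $\sigma$ of trace at most one on some set of sites, define

$$K(\sigma)=\mathbb E_{Y\sim\gamma}\,[\sigma_Y\otimes I],$$

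where $Y$ is a random subset of those sites. By Eq. (2.1), $\operatorname{tr}[K(\sigma)\omega]=\operatorname{tr}[G_\gamma^{\otimes n}(\omega\otimes\sigma)]$ for all $\omega$ when $\sigma$ acts on $[n]$. Since $0\le G_\gamma\le I$, it follows that

$$0\le K(\sigma)\le K(\sigma_S)\otimes I\le I\qquad\text{for every }S. \tag{4.2}$$

The map $K$ is a rescaled depolarizing channel. The next bound is the known multiplicativity of its output norms [AH02, Kin03], and we include the short proof for integer exponents.

**Lemma 4.4 (Moments of $K$).** If $\sigma$ acts on at most $n$ sites and $p\ge1$ is an integer, then

$$\operatorname{tr}[K(\sigma)^p]\le\big(1+(d-1)(1-\gamma)^p\big)^n.$$

*Proof.* Expand the power using independent sets $Y_1,\dots,Y_p$. Let $u$ count the sites that lie in none of them. Then

$$\operatorname{tr}\prod_{l=1}^p(\sigma_{Y_l}\otimes I)=d^u\operatorname{tr}[C\sigma^{\otimes p}],$$

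where $C$ cyclically permutes, at each site $i$, the copies $l$ with $i\in Y_l$. This identity is immediate for $p$ product operators and extends by multilinearity. Since $C$ is unitary, the right side has modulus at most $d^u$. Each site is missed independently with probability $(1-\gamma)^p$, and averaging $d^u$ gives the claim. ∎

**Proposition 4.5 (Discarded Components).** Let $0<\eta\le1$, and let $p,M\ge1$ be integers with $M\ge\eta^{-p}\exp\big(nd(1-\gamma)^p\big)$. Put $\theta=\eta^3/(4n^4M^4)$. Suppose that

$$\delta=\sum_{j=1}^n\delta^{(j)},\qquad\|\delta\|\le1,\qquad\|\delta^{(j)}_{[j]}\|_\infty\le\theta\quad\text{for all }j.$$

Then $\mathbb E_{S\sim q}\operatorname{tr}[\delta_S^2]\le5\sqrt\eta$.

*Proof.* Let $\sigma=\delta_{[n]}$, $K=K(\sigma)$ and $\chi=K\delta$. Then $\|\chi\|\le1$. Since $|G_q|=G_\gamma$, Eq. (2.1) gives

$$\mathbb E_{S\sim q}\operatorname{tr}[\delta_S^2]\le\operatorname{tr}[K\sigma]=\langle\chi|\delta\rangle.$$

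For any $S$, let $\Lambda$ be the spectral projector of $K(\sigma_S)$ for eigenvalues above $\eta$. By Lemma 4.4, its rank is at most $M$. By Eq. (4.2), $K^2\le K\le K(\sigma_S)\otimes I$. Therefore

$$t_M(\chi,S)\le\|(I-\Lambda)K\|_\infty^2=\|(I-\Lambda)K^2(I-\Lambda)\|_\infty\le\eta.$$

Theorem 4.3 now supplies a vector $\chi'$ whose marginals on all sets $[j]$ have rank at most $D=(2nM^2/\eta)^2$. If $\Lambda_j$ projects onto the support of $\chi'_{[j]}$, then

$$|\langle\chi'|\delta^{(j)}\rangle|\le\|\Lambda_j\delta^{(j)}\|\le\sqrt{D\theta}=\sqrt\eta/n.$$

Hence $\langle\chi|\delta\rangle\le\sqrt{10\eta}+\sqrt\eta\le5\sqrt\eta$. ∎

## 5 Simulating the Product Test with Single-copy, Global Measurements

The algorithm adds one site at a time and keeps only the directions of large weight. Given $q$ and $1\le b\le n$, set

$$\eta=(\varepsilon/12)^8,\qquad p=\lceil\gamma^{-1}\ln(nd/b)\rceil,\qquad M=\lceil e^b\eta^{-p}\rceil,\qquad\theta=\frac{\eta^3}{4n^4M^4}.$$

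These parameters satisfy the hypothesis of Proposition 4.5, because $nd(1-\gamma)^p\le b$.

> **Algorithm 1 (Learning Random Marginals)**
>
> 1. Set $V_0=1$ and $T_0=\lceil6000\,nd^2\theta^{-4}\rceil$.
> 2. For $j=1,\dots,n$:
>    - On each of $T_0$ fresh copies, measure the first $j$ sites in an independent Haar random basis.
>    - Put $W_j=V_{j-1}\otimes I$. Average the estimators of Lemma 2.2 to obtain an estimate $\hat X_j$ of $X_j=W_j\rho_{[j]}W_j$.
>    - Let $V_j$ be the spectral projector of $\hat X_j$ for eigenvalues at least $\theta/2$. Abort if its rank exceeds $4/\theta$.
> 3. Output $\hat\rho=V_n\hat X_nV_n$.

The projectors enter only the post-processing, so the measurements are non-adaptive.

**Theorem 5.1 (Learning Random Marginals).** Let $1\le b\le n$ and $\gamma=\min\{q,1-q\}>0$. Algorithm 1 uses $(nd/b)^{O(b/\gamma)}$ copies. For every state $\rho$, with probability at least $2/3$, it outputs a positive matrix product operator $\hat\rho$ of bond dimension $(nd/b)^{O(b/\gamma)}$ such that

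$$\big(\mathbb E_{S\sim q}\|\rho_S-\hat\rho_S\|_2^2\big)^{1/2}\le\varepsilon/3.$$

An adaptive single-copy variant achieves this in time $(nd/b)^{O(b/\gamma)}$.

*Proof.* **Cost.** Since $nd/b\ge2$, both $nd$ and $2^b$ are at most $(nd/b)^{2b}$. Also $\ln M=O\big(b\gamma^{-1}\ln(nd/b)\big)$. Hence $1/\theta$ and the total number of copies $nT_0$ are both $(nd/b)^{O(b/\gamma)}$.

**Statistical error.** Condition on the earlier rounds, so that $W_j$ is fixed and has rank at most $4d/\theta$. Lemma 2.2 and Markov's inequality give

$$\Pr\big[\|\hat X_j-X_j\|_2>\theta/4\big]\le\frac{1792\,d^2}{T_0\theta^4}\le\frac1{3n}.$$

Assume from now on that no round fails in this way. Then $1\ge\operatorname{tr}[V_jX_j]\ge(\theta/4)\operatorname{rank}V_j$, so the algorithm does not abort. Moreover,

$$\|\hat\rho-V_n\rho V_n\|_1\le\sqrt{4/\theta}\cdot\theta/4=\sqrt\theta/2. \tag{5.1}$$

This also bounds the Hilbert–Schmidt norm of every marginal of $\hat\rho-V_n\rho V_n$.

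**Truncation error.** Let $\psi$ purify $\rho$, and put $\delta^{(j)}=(W_j-V_j)\psi$. These vectors sum to $\delta=(I-V_n)\psi$. They satisfy

$$\delta^{(j)}_{[j]}=(W_j-V_j)X_j(W_j-V_j)\le(\theta/2+\theta/4)I.$$

Proposition 4.5 therefore gives $\mathbb E_{S\sim q}\operatorname{tr}[\delta_S^2]\le5\sqrt\eta$.

For a given $S$, reshape $\psi$, $V_n\psi$ and $\delta$ into matrices $\Psi$, $\Phi$ and $\Delta$ whose rows are indexed by the sites in $S$. The first two have Hilbert–Schmidt norm at most one, so

$$\|\rho_S-(V_n\rho V_n)_S\|_2=\|\Delta\Psi^\dagger+\Phi\Delta^\dagger\|_2\le2\|\Delta\|_\infty\le2\big(\operatorname{tr}[\delta_S^2]\big)^{1/4}.$$

Combining this with Eq. (5.1) and Jensen's inequality yields

$$\big(\mathbb E\|\rho_S-\hat\rho_S\|_2^2\big)^{1/2}\le2(5\sqrt\eta)^{1/4}+\sqrt\theta/2\le4\eta^{1/8}=\varepsilon/3.$$

**Representation and time.** Let $r_j=\operatorname{rank}V_j$. Since $V_j\le V_{j-1}\otimes I$, its range is specified by an isometry $A_j:\mathbb C^{r_j}\to\mathbb C^{r_{j-1}}\otimes\mathbb C^d$. These isometries express $\hat\rho$ as a matrix product operator of bond dimension at most $16/\theta^2$.

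For the adaptive variant, round $j$ applies the contractions $A_1^\dagger,\dots,A_{j-1}^\dagger$ in order to each copy, each as an operation with a failure flag. The branch with no failure holds the subnormalized state $X_j$ in a register of dimension at most $4d/\theta$. Estimating its entries one at a time achieves the required accuracy and confidence at cost $\operatorname{poly}(n,d,1/\theta)$. Every matrix involved has dimension $\operatorname{poly}(d/\theta)$, so circuit synthesis and classical processing also have polynomial cost in these parameters. ∎

**Corollary 5.2 (Single-copy Upper Bound).** For $1\le b\le n$, there is a non-adaptive single-copy $\varepsilon$-estimator using $(nd/b)^{O(b)}$ copies, and an adaptive one running in time $(nd/b)^{O(b)}$.

*Proof.* Take $q=1/2$ and output $P(\hat\rho)$. Since $\|\rho-\hat\rho\|_P\le\varepsilon/3$ and $\|\rho\|_P\le1$,

$$|P(\rho)-P(\hat\rho)|\le\frac\varepsilon3\Big(2+\frac\varepsilon3\Big)\le\varepsilon.$$

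The number $\operatorname{tr}[\Pi\,\hat\rho^{\otimes2}]$ is a one-dimensional tensor contraction. It can be computed in time polynomial in $n$, $d$ and the bond dimension. ∎

Our two bounds do not match in the constant multiplying $b$. For fixed $b\ge7$ and large $n$, choosing $k=\lfloor(b-3)/4\rfloor$ in the proof of Theorem 3.1 gives the better lower bound $\Omega((nd)^{k/2})$.

**Open Question 1 (The Cost of One Bit).** For fixed $b$ and growing $n$, what is the optimal exponent of $n$?

## 6 Simulating the Product Test with Single-copy, Local Measurements

Measure two copies in the same random product basis, and count the sites at which the outcomes agree. The estimator of Ref. [CSSB24] is unbiased and uses only the rare event that all sites agree. By allowing a small bias, we can use the typical values of this count.

**Theorem 6.1 (Local Upper Bound).** For $1\le b\le n$, there is a non-adaptive, local $\varepsilon$-estimator using $\exp\big(O((nd)^{1/3}b^{2/3})\big)$ copies.

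*Proof.* Draw an independent Haar random basis at each site, and measure two copies in these bases. Let $N$ be the number of agreements. Averaged over the basis, the POVM element for agreement at site $i$ is $\alpha\Pi_i$, where $\alpha=2/(d+1)$.

Let $\pi_w$ be the probability that exactly $w$ of the SWAP tests in the product test would reject. For every complex $z$,

$$\mathbb Ez^N=\operatorname{tr}\Big[\rho^{\otimes2}\bigotimes_i\big(I+\alpha(z-1)\Pi_i\big)\Big]=\sum_w\pi_w\big(1+\alpha(z-1)\big)^{n-w}. \tag{6.1}$$

The polynomial $g(\zeta)=\sum_w\pi_w\zeta^w$ is bounded by one on the unit disc, and $g(0)=P(\rho)$. Define

$$z_\phi=1+(e^{-i\phi}-1)/\alpha,\qquad Y_\phi=e^{in\phi}z_\phi^N.$$

A direct calculation gives $\alpha(|z_\phi|^2-1)=\frac{d-1}2|e^{-i\phi}-1|^2$. Applying Eq. (6.1) at $z_\phi$ and at $|z_\phi|^2$ yields

$$\mathbb EY_\phi=g(e^{i\phi}),\qquad\mathbb E|Y_\phi|^2\le e^{nd\phi^2/2}.$$

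We now recover $g(0)$ from the arc $|\phi|\le a$, where $a=(b/(nd))^{1/3}$. Let $h$ be the bounded outer function on the disc with $h(0)>0$ and boundary modulus

$$\ln|h(e^{i\phi})|=\ln(\varepsilon/2)+\frac\pi a\ln(2/\varepsilon)\,\mathbf 1_{|\phi|\le a}.$$

The right side has mean zero, so $h(0)=1$. The mean value property gives

$$g(0)=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{i\phi})h(e^{i\phi})\,d\phi.$$

The part outside the arc has modulus at most $\varepsilon/2$. Hence the statistic

$$Z=\operatorname{Re}\frac1{2\pi}\int_{-a}^aY_\phi\,h(e^{i\phi})\,d\phi$$

has bias at most $\varepsilon/2$. By Minkowski's inequality,

$$(\mathbb EZ^2)^{1/2}\le(2/\varepsilon)^{\pi/a}e^{nda^2/4}=\exp\big(O((nd)^{1/3}b^{2/3})\big).$$

Call this upper bound $B$. By Chebyshev's inequality, averaging $O(B^2/\varepsilon^2)$ independent values of $Z$ gives an $\varepsilon$-estimator. The factor $\varepsilon^{-2}=4^b$ is absorbed because $b\le nd$. ∎

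Theorem 3.3 allows adaptivity within a copy, but its proof needs the measurements on different copies to be chosen in advance. Our results therefore leave one measurement class undecided.

**Open Question 2 (Adaptive, Local Measurements).** Can local measurements chosen adaptively across copies attain the bound of Corollary 5.2?

## 7 Conclusions and Future Directions

Single-copy measurements can reproduce the acceptance probability of the product test to any fixed precision in polynomial time. The degree of the polynomial must grow linearly with the number of bits requested. The upper bound holds because every state has a learnable matrix product description of its random marginals in Hilbert–Schmidt norm. Non-adaptive, local measurements need $\exp(\widetilde\Theta(n^{1/3}))$ copies on qubits, which separates them superpolynomially from non-adaptive, global measurements. Beyond the two questions above, it remains to close the logarithmic gap in Theorem 1.4 and to decide whether its lower bound holds for pure states.
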